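# Collapse threshold and homotopy type of the global minima of $\ell_2$-regularized two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay changes the set of global minima of a two-layer ReLU network in a way that depends on the width. Eshima and Yamada proved that this set collapses to zero under a sufficient scaling condition, and described it in the opposite regime for scalar inputs and squared loss. We treat every scaling, every input dimension and every convex loss that is bounded below. We give the exact collapse condition, and then determine the homotopy type of the set of global minima at every width that attains the infinite-width optimum. Exact formulas for its dimension and number of components follow. For strictly convex losses and large width, it is homotopy equivalent to an explicit wedge of spheres. At intermediate widths any finite complex can occur as a wedge summand, and connectivity can be lost and regained in any prescribed finite pattern. Finally, the collapse threshold for equilibria of AdamW with stabilizer $\epsilon$ is exactly $1/\epsilon$ times that of the regularized loss.

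## 1 Introduction

The global minima of regularized two-layer ReLU networks have mostly been studied through convex reformulations [2, 3, 4, 5]. Eshima and Yamada [1] let the output scale $m^{-a}$ and the weight decay $m^{-\delta}$ vary with the width $m$. Their Theorem 1 says that, for a convex loss and $\delta<a$, zero is eventually the only global minimum. For $\delta>a$ they find the minima, their connectivity and their dimension when the input is one-dimensional and the loss is squared. In higher dimensions the closest result is that of Kim, Mishkin and Pilanci [4]. For strictly convex losses, it gives some widths at which the minima are disconnected and a width beyond which they are connected.

We replace the sufficient condition of [1] by a classification. Theorem 1 locates the collapse exactly; its squared-loss threshold was already known (Appendix A). Our main result, Theorem 3, gives the homotopy type of the set of global minima on both sides of the threshold. It decides connectivity at the widths left open in [4], and it also determines all higher homology. Theorem 6 shows that the data-dependent term in the formula can be arbitrary. Section 3 addresses the difference between SGD and AdamW observed in [1].

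**Problem Setting.** Fix inputs $X\in\mathbb R^{n\times d}$ with rows $x_i$, and a convex function $\ell:\mathbb R^n\to\mathbb R$. A network of width $m\ge1$ has neurons $\theta_j=(u_j,\omega_j)\in\mathbb R^d\times\mathbb R$. Its output vector and loss are
$$f_\theta=\frac1\alpha\sum_{j=1}^m(Xu_j)_+\,\omega_j,\qquad L(\theta)=L_0(\theta)+\frac\beta2\|\theta\|^2,\qquad L_0(\theta)=\ell(f_\theta).$$
Let $\Theta^*(m)=\operatorname{argmin}L$ and $\lambda=\alpha\beta$. We allow any $\alpha,\beta>0$. The width-dependent setting is $\alpha=m^a$, $\beta=m^{-\delta}$, so that $\lambda=m^{a-\delta}$. Squared loss means $\ell(z)=\frac12\|z-Y\|^2$. We write $\partial$ for the Clarke subdifferential, $\simeq$ for homotopy equivalence, and
$$\rho(g)=\max_{\|v\|=1}|\langle g,(Xv)_+\rangle|.$$

## 2 Global minima under width-dependent $\ell_2$-regularization

### 2.1 Exact condition for collapse

Let $B=\{\pm(Xv)_+:\|v\|\le1\}$, and let $B_m$ be the set of convex combinations of $m$ points of $B$. With $G=\partial\ell(0)$, define
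$$\lambda_m=\max_{z\in B_m}\min_{g\in G}\langle-g,z\rangle,\qquad \lambda_*=\min_{g\in G}\rho(g).$$

**Theorem 1.** *We have $0\le\lambda_1\le\lambda_2\le\dots\le\lambda_*$, with $\lambda_m=\lambda_*$ whenever $m\ge\dim\operatorname{span}G$. Moreover:*

1. *If $\lambda>\lambda_m$, then $\Theta^*(m)=\{0\}$, and $L$ has no other stationary point.*
2. *If $\lambda<\lambda_m$, then zero is not a local minimum.*
3. *If $\lambda=\lambda_m$, then $0\in\Theta^*(m)$. Another global minimum exists if and only if $\ell(tz)=\ell(0)-\lambda t$ for some $t>0$ and $z\in B_m$. This never happens for strictly convex $\ell$.*

If $\lambda_*=0$, the minima always collapse. Otherwise, for large $m$, they collapse when $\delta<a$ and do not when $\delta>a$. On the line $\delta=a$ the boundary is $\lambda_*=1$.

For nonsmooth losses the threshold can depend on the width. For example, $X=(1,-1)^\top$ and $\ell(z)=\max_i|z_i-1|$ give $\lambda_1=0$ and $\lambda_2=\frac12$.

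### 2.2 Connectivity and dimension in any input dimension

Throughout Section 2.2, $\ell$ is bounded below. Put
$$D(\nu)=\inf_z\{\ell(z)+\langle\nu,z\rangle\}.$$
Choose $\nu$ maximizing $D$ subject to $\rho(\nu)\le\lambda$, and let $Z$ be the set of $z$ attaining the infimum.

An *optimal direction* is a pair $(v,s)$ with $\|v\|=1$, $s=\pm1$ and $s\langle\nu,(Xv)_+\rangle=\lambda$. List these as $(v_k,s_k)$, let $A$ be the matrix with columns $s_k(Xv_k)_+$, and set
$$P=\{c\ge0:Ac\in Z\},\qquad m^*=\min_{c\in P}|\operatorname{supp}c|.$$
Discard the directions whose coordinate vanishes on all of $P$, and let $N$ be the number that remain. These objects depend on the hyperparameters only through $\lambda$.

The next statement adapts the optimal polytope of [3, 4] to losses that need not be strictly convex.

**Proposition 2.** *A maximizer $\nu$ exists, $N\le2^{n+1}$, $m^*\le n$, and $P$ is nonempty, compact and convex. Let $E_m$ be the set of nonnegative $N\times m$ matrices $T$ with at most one nonzero entry per column and $T\mathbf 1\in P$. For $m\ge m^*$, the formula*
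$$\theta_j=\sum_{k=1}^N\sqrt{\alpha T_{kj}}\,(v_k,s_k)\tag{1}$$
*defines a homeomorphism from $E_m$ onto $\Theta^*(m)$.*

#### 2.2.1 Connectivity

Let $\mathcal S=\{\operatorname{supp}c:c\in P\}$ and $\mathcal S_m=\{S\in\mathcal S:|S|\le m\}$. Define
$$P(m)=\{c\in P:|\operatorname{supp}c|\le m\},$$
$$P_{\le S}=\{c\in P:\operatorname{supp}c\subseteq S\},\qquad P_{<S}=\{c\in P:\operatorname{supp}c\subsetneq S\},$$
$$h(k,m)=\sum_{i=2}^k(-1)^{k-i}\binom ki(i-1)^m.$$
We write $\Sigma$ for unreduced suspension, with $\Sigma\emptyset=\mathbb S^0$.

**Theorem 3 (main result).** *For every dataset, every convex loss bounded below, all $\alpha,\beta>0$ and every width $m\ge m^*$,*
$$\Theta^*(m)\ \simeq\ P(m)\ \vee\bigvee_{S\in\mathcal S_m}\ \bigvee_{h(|S|,m)\text{ copies}}\Sigma^{\,m-|S|+1}P_{<S}.\tag{2}$$
*Each summand indexed by $S$ is attached at a point of $P(m)$ with support $S$. In particular, (2) holds for every scaling $(a,\delta)$ and every $m\ge n$.*

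Collapse is the case $P=\{0\}$. In general, $P(m)$ records which optimal coefficient vectors fit into $m$ neurons. The other summands come from the ways of distributing them among the neurons.

Call the inclusion-minimal members of $\mathcal S$ *minimal supports*, and let $\mu_m$ be the number of them of size exactly $m$. Let $\Gamma_m$ be the graph on the minimal supports of size at most $m$, in which $S$ and $S'$ are adjacent when $|S\cup S'|\le m$.

**Corollary 4.** *For $m\ge m^*$, the number of path components of $\Theta^*(m)$ is*
$$\#\{\text{components of }\Gamma_m\}+(m!-1)\,\mu_m.$$

**Corollary 5.** *Suppose $\ell$ is strictly convex, and let $r(S)$ be the rank of the columns of $A$ indexed by $S$. Then each summand indexed by $S$ in (2) is a sphere $\mathbb S^{m-r(S)}$. Consequently:*

1. *For $m\ge N$, the set $\Theta^*(m)$ is homotopy equivalent to a wedge of spheres, with reduced Betti numbers*
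$$\tilde b_{m-q}=\sum_{S\in\mathcal S:\ r(S)=q}h(|S|,m).$$
*When $N\ge3$, their sum is $(1+o(1))(N-1)^m$ as $m\to\infty$, uniformly in $\lambda$.*
2. *For $m>\operatorname{rank}A$, the set $\Theta^*(m)$ is $(m-\operatorname{rank}A-1)$-connected.*

Let $M^*$ be the largest size of a minimal support. The two corollaries contain the sufficient condition $m\ge\min\{m^*+M^*,n+1\}$ for connectivity from [4].

In the one-dimensional setting of [1], with $\delta>a$ and $m$ large, $P$ is a point and $N=2$. Hence $\Theta^*(m)\simeq\mathbb S^{m-2}$.

Two input dimensions already behave differently. Take the example of [4], with inputs $(\pm\sqrt3,1)$, both labels equal to $1$, squared loss and $\lambda<2$. Here $\nu=\frac\lambda2(1,1)$, the columns of $A$ are $(2,0),(0,2),(1,1)$, and $\mathcal S=\{\{3\},\{1,2\},\{1,2,3\}\}$. For $m\ge3$ we obtain a wedge of $2^m-2$ spheres of dimension $m-2$.

At intermediate widths, the term $P(m)$ can be arbitrary.

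**Theorem 6.** *Consider squared loss. Each dataset below works simultaneously for all $\lambda\in(0,1]$, and hence for every scaling with $\delta\ge a$.*

1. *For every nonempty finite simplicial complex $K$, there are a dataset and a width $m$ such that $\Theta^*(m)$ is homotopy equivalent to $K$ with spheres wedged on.*
2. *For every finite set $\mathcal D$ of positive integers, there is a dataset such that, for $j\ge1$, the set $\Theta^*(m^*+j)$ is disconnected if and only if $j\in\mathcal D$.*

Thus the homology of the set of global minima can have arbitrary torsion. Widening a network can also disconnect its minima any finite number of times.

#### 2.2.2 Dimension

As in [1], the dimension of a set is the largest dimension of an embedded $C^1$ submanifold contained in it.

**Proposition 7.** *If $m\ge m^*\ge1$, then*
$$\dim\Theta^*(m)=m-\min_{S\in\mathcal S_m}\bigl(|S|-\dim P_{\le S}\bigr).$$
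*For strictly convex $\ell$, this equals $m-m^*$.*

The value $m-2$ in [1] is the case $m^*=2$. For smooth strictly convex losses, the remaining widths are covered by the next statement.

**Proposition 8.** *If $\ell$ is differentiable and strictly convex and $1\le m\le m^*$, then $\Theta^*(m)$ is nonempty and finite.*

In [1, Theorem 5(2)] the solution set is listed as empty when $m=1<m^*$. What is empty there is the set of networks attaining the infinite-width optimum. Minimizers at the given width still exist.

## 3 Consequences for SGD and AdamW

In the experiments of [1], SGD collapses at weight decays for which AdamW does not. AdamW [14] uses the coordinatewise update
$$\theta_{t+1}=(1-\eta\beta)\theta_t-\eta\,\frac{\bar g_t}{\sqrt{\bar v_t}+\epsilon},\qquad\epsilon>0.$$
Here $\bar g_t$ and $\bar v_t$ are bias-corrected exponential averages of the past gradients $g_s$ and of their squares. Call $\theta$ an *equilibrium* if $\beta\theta+\xi/(|\xi|+\epsilon)=0$ for some $\xi\in\partial L_0(\theta)$. This says that the full-batch iteration using the subgradient $\xi$ rests at $\theta$.

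**Theorem 9.** *AdamW has a nonzero equilibrium if and only if $\lambda<\lambda_m/\epsilon$.*

For the iterates, suppose $g_t$ is obtained by back-propagating a random vector $\zeta_t\in\mathbb R^n$ with $\mathbb E[\zeta_t\mid\text{past}]\in\partial\ell(f_{\theta_t})$ and $\|\zeta_t\|\le C$. This covers minibatch training with the logistic or hinge loss. Put $\Lambda=C\|X\|_{\rm op}$.

**Proposition 10.** *From every initial point:*

1. *SGD with weight decay converges to zero almost surely if $\lambda>\lambda_m$ and $0<\eta<2\alpha(\lambda-\lambda_m)/(\lambda+\Lambda)^2$.*
2. *AdamW converges to zero if $\lambda>\Lambda/\epsilon$ and $0<\eta\beta\le1$.*

With the common choice $\epsilon=10^{-8}$, the window $\lambda_m<\lambda<\lambda_m/\epsilon$ spans eight orders of magnitude. Inside it, $L$ has no nonzero stationary point but AdamW has a nonzero equilibrium. For fixed $\epsilon$ and $\delta<a$, however, large widths lie beyond this window, so AdamW only postpones the collapse.

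## 4 Conclusion

The condition $\delta<a$ describes the one-point case of a general formula for the global minima. Their homotopy type is determined by the supports of one convex set, through (2), and it can be arbitrarily complicated even for squared loss. Vector-valued outputs are not treated here. We have also not proved that a given AdamW run below its threshold converges to a nonzero equilibrium.

## Appendix A Related Work

**Collapse to zero.** The value $\lambda_*$ is implicit in the dual constraint of [2]. For squared loss, the exact threshold for homogeneous networks appears in [6], and linear networks are solved in [8]. A bound excluding nontrivial stationary points of homogeneous networks appears in [7, Section 8]. Theorem 1 sharpens the subgradient argument of [1]. It adds the finite-width thresholds for nonsmooth losses and the equality case, and shows that stationary points disappear at the same threshold.

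**Geometry of global minima.** The correspondence between optimal networks and solutions of a convex program is due to [2, 5]. The finite list of directions and the optimal polytope are due to [3, 4]. The set $P(m)$ was introduced in [4], which suggests transferring topological properties other than connectivity from it to $\Theta^*(m)$. Theorem 3 does this and identifies the correction terms. Connecting minima by splitting neurons is studied in [9].

**Topological combinatorics.** When $P$ is a point with $k$ positive coordinates, $E_m$ is the complex $\operatorname{Hom}(K_k,K_m)$. Babson and Kozlov [10] proved that it is homotopy equivalent to a wedge of spheres and counted them. Lemma 13 is a version of their result suited to our use. The form of (2) follows the poset fiber theorems of [11]; we give a direct proof.

**Implicit bias of AdamW.** Reading decoupled weight decay as a modified penalty or constraint is an idea from [15, 16]. Theorem 9 applies it with $\epsilon>0$. Connectivity under the corresponding norm constraints is studied in [17].

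## Appendix B Proofs

When networks of different widths are compared, $\alpha$ and $\beta$ are held fixed.

### B.1 Proofs for Subsection 2.1

**Lemma 11.**

1. *Every network of width $m$ satisfies $f_\theta=\frac{\|\theta\|^2}{2\alpha}z$ for some $z\in B_m$. Conversely, for $z\in B_m$ and $t\ge0$, some network of width $m$ has $f_\theta=tz$ and $\|\theta\|^2\le2\alpha t$.*
2. *A nonnegative combination of finitely many vectors can be rewritten as a nonnegative combination of a linearly independent subfamily, without increasing the sum of the coefficients. In particular, $B_n=\operatorname{conv}B$.*

*Proof.* (1) Since $|\omega_j|\|u_j\|\le\frac12\|\theta_j\|^2$, we have $(Xu_j)_+\omega_j\in\frac12\|\theta_j\|^2B$. Sum over $j$. Conversely, if $z=\sum_jp_js_j(Xv_j)_+$ is a convex combination with $\|v_j\|\le1$ and $s_j=\pm1$, take $\theta_j=\sqrt{\alpha tp_j}\,(v_j,s_j)$.

(2) Suppose the vectors $b_i$ with positive coefficients satisfy a nontrivial relation $\sum y_ib_i=0$. Choose its sign so that $\sum y_i\ge0$; then some $y_i>0$. Subtract a multiple of $y$ from the coefficients until one of them vanishes, and repeat. The last claim follows because $tB\subseteq B$ for $0\le t\le1$. ∎

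*Proof of Theorem 1.* The sets $B_m$ are compact, contain $0$, and increase to $B_n=\operatorname{conv}B$. The set $G$ is nonempty, compact and convex, so the minimax theorem gives $\lambda_n=\lambda_*$.

The quantity $\min_{g\in G}\langle-g,z\rangle$ depends only on the projection of $z$ to $\operatorname{span}G$. Apply Lemma 11(2) to the projected points of $B$. It shows that $B_m$ and $B_n$ have the same projection when $m\ge\dim\operatorname{span}G$. This proves the first assertion.

The directional derivative of $\ell$ at zero is $\ell'(0;z)=\max_{g\in G}\langle g,z\rangle$. By Lemma 11(1),
$$\ell'(0;f_\theta)\ge-\frac{\lambda_m}{2\alpha}\|\theta\|^2.\tag{3}$$
Convexity then gives
$$L(\theta)-L(0)\ge\frac{\lambda-\lambda_m}{2\alpha}\|\theta\|^2.\tag{4}$$
The function $\varphi(t)=L_0(\sqrt t\,\theta)=\ell(tf_\theta)$ is convex. If $L_0$ is differentiable at $\theta$, then
$$\tfrac12\langle\nabla L_0(\theta),\theta\rangle=\varphi'(1)\ge\varphi'(0+)=\ell'(0;f_\theta).$$
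The Clarke subdifferential is the convex hull of limits of gradients. Hence (3) yields
$$\langle\xi,\theta\rangle\ge-\frac{\lambda_m}{\alpha}\|\theta\|^2\qquad\text{for all }\theta\text{ and all }\xi\in\partial L_0(\theta).\tag{5}$$
Part (1) follows from (4) and (5), since stationarity means $-\beta\theta\in\partial L_0(\theta)$.

For (2), let $z$ attain $\lambda_m$. Lemma 11(1) gives networks $\theta^{(t)}$ with
$$\|\theta^{(t)}\|^2\le2\alpha t,\qquad L_0(\theta^{(t)})=\ell(0)-\lambda_mt+o(t)\quad(t\downarrow0).\tag{6}$$
Thus $L(\theta^{(t)})\le L(0)+(\lambda-\lambda_m)t+o(t)<L(0)$ for small $t>0$.

For (3), zero is optimal by (4). A nonzero minimizer gives the stated equality with $t=\|\theta\|^2/(2\alpha)$. Conversely, that equality forces $z\ne0$, and Lemma 11(1) gives a nonzero network with $L(\theta)\le L(0)$. For strictly convex $\ell$ and $z\in B_m\setminus\{0\}$, we have $\ell(tz)>\ell(0)+t\ell'(0;z)\ge\ell(0)-\lambda t$. ∎

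### B.2 Proofs for Subsection 2.2

*Proof of Proposition 2.* For any $\nu$ with $\rho(\nu)\le\lambda$ and any network,
$$L(\theta)=\bigl[\ell(f_\theta)+\langle\nu,f_\theta\rangle\bigr]+\frac1\alpha\sum_j\Bigl[\frac\lambda2\|\theta_j\|^2-\omega_j\langle\nu,(Xu_j)_+\rangle\Bigr]\ \ge\ D(\nu).\tag{7}$$
Indeed, $\omega_j\langle\nu,(Xu_j)_+\rangle\le\lambda|\omega_j|\|u_j\|\le\frac\lambda2\|\theta_j\|^2$. Equality holds in (7) exactly when $f_\theta$ attains the infimum defining $D(\nu)$ and every nonzero neuron is a positive multiple of an optimal direction for $\nu$.

Let $\gamma$ be the gauge of $B_n$, which is the support function of $\{\rho\le1\}$. The function $\ell+\lambda\gamma$ is lower semicontinuous and coercive, so it has a minimizer $z^*$. Since $\ell$ is finite, the sum rule gives $\nu\in\lambda\partial\gamma(z^*)$ with $-\nu\in\partial\ell(z^*)$. Therefore
$$\rho(\nu)\le\lambda,\qquad D(\nu)=\ell(z^*)+\lambda\gamma(z^*).$$
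By Lemma 11(1), some network of width $n$ has $L(\theta)\le D(\nu)$. By (7), this $\nu$ is a maximizer, and $L^*=D(\nu)$ is the least loss over all widths.

Now fix any maximizer $\nu$. The space $\mathbb R^d$ is covered by the $2^n$ convex cones
$$C_I=\{v:\ x_iv\ge0\text{ for }i\in I,\ \ x_iv\le0\text{ for }i\notin I\},$$
and $v\mapsto(Xv)_+$ is linear on each of them. Suppose $(v,s)$ and $(v',s)$ are distinct optimal directions with $v,v'\in C_I$. Their midpoint $w$ has $\|w\|<1$ and $s\langle\nu,(Xw)_+\rangle=\lambda$, contradicting $\rho(\nu)\le\lambda$. So there are at most $2^{n+1}$ optimal directions.

The set $P$ is closed and convex. It is bounded because, for $c\in P$,
$$\lambda\sum_kc_k=\langle\nu,Ac\rangle=L^*-\ell(Ac)\le L^*-\inf\ell.$$

A network of the form (1) has output $AT\mathbf 1$. By the equality case of (7), the networks of width $m$ with loss $L^*$ are exactly the images of the matrices in $E_m$. Such a network exists at width $n$, so $P\neq\emptyset$ and $m^*\le n$. Also, $E_m\neq\emptyset$ exactly when $m\ge m^*$. In that case (1) is a continuous bijection from the compact set $E_m$ onto $\Theta^*(m)$, and so a homeomorphism. ∎

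### B.3 Proofs for Subsection 2.2.1

We identify a finite poset with its order complex, whose simplices are the chains. We use the following standard facts [12, Section 10]; for convex covers see also [13].

- **Nerve theorem.** A finite union of compact convex sets is homotopy equivalent to the nerve of that family. The same holds for a finite complex covered by subcomplexes whose nonempty intersections are all contractible.
- **Order homotopy.** Order-preserving maps $\phi\le\phi'$ are homotopic. In particular, an order-preserving idempotent map $\phi\le\mathrm{id}$ is a homotopy equivalence onto its image.
- **Quillen's lemma.** An order-preserving map $\pi:\mathcal Q\to\mathcal R$ is a homotopy equivalence if $\pi^{-1}(\mathcal R_{\ge x})$ is contractible for every $x\in\mathcal R$.
- **Gluing.** A union of two contractible subcomplexes is homotopy equivalent to the suspension of their intersection. Attaching cones along null-homotopic maps is, up to homotopy, the same as wedging on the suspensions of their bases.

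**Lemma 12.** *Let $E\subseteq\mathbb R_+^p$, and let $\mathcal Q$ be the set of supports of its points, ordered by inclusion. Suppose $E_\sigma=\{x\in E:\operatorname{supp}x\subseteq\sigma\}$ is compact and convex for each $\sigma\in\mathcal Q$. Then $E\simeq\mathcal Q$, and the component containing $E_\sigma$ corresponds to the component containing $\sigma$.*

*Proof.* Cover $E$ by the sets $E_\sigma$ and $\mathcal Q$ by the subcomplexes $\mathcal Q_{\le\sigma}$. In either cover, the members indexed by $\sigma_1,\dots,\sigma_q$ intersect exactly when these have a common lower bound in $\mathcal Q$. The common lower bounds are closed under union, by convexity of $E_{\sigma_1}$. So each nonempty intersection in the second cover has a greatest element and is contractible. The two covers have the same nerve. Apply the nerve theorem to each component. ∎

Let $H_k$ be the poset of surjective partial maps from $[m]$ onto $[k]$, ordered by extension. Write $|\kappa|$ for the size of the domain of $\kappa$, and call $\kappa$ *total* if $|\kappa|=m$.

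**Lemma 13.** *For $0\le k\le m$, one can delete $h(k,m)$ total maps from $H_k$ so that the remaining poset is contractible.*

*Proof.* We prove a stronger statement by induction on $k$. For $k\le q\le m$, there is a contractible subposet $I_{k,q}\subseteq H_k$ containing every $\kappa$ with $|\kappa|<q$ and no $\kappa$ with $|\kappa|>q$. For $k=0$, take the empty map alone.

Let $k\ge1$. Write an element of $H_k$ as $(\kappa,J)$, where $\kappa\in H_{k-1}$ and $J$ is the preimage of $k$. Thus $J$ is nonempty and disjoint from the domain of $\kappa$. For $\kappa\in I_{k-1,q-1}$, let $p(\kappa)$ be the least index outside its domain. Define
$$I_{k,q}=\bigl\{(\kappa,J)\in H_k:\ \kappa\in I_{k-1,q-1},\ \ |\kappa|+|J\cup\{p(\kappa)\}|\le q\bigr\}.$$
This contains all elements of size less than $q$ and none of size greater than $q$.

Project $I_{k,q}$ to $I_{k-1,q-1}$ by forgetting $J$, and fix $\kappa\in I_{k-1,q-1}$. On the preimage of $\{\kappa'\ge\kappa\}$, consider the map $(\kappa',J)\mapsto(\kappa,J)$. It either fixes an element or lowers its size below $q$, so it stays in $I_{k,q}$. It is order-preserving, idempotent and below the identity. Its image is the poset of sets $J$ allowed for $\kappa$, which is contractible through
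$$J\subseteq J\cup\{p(\kappa)\}\supseteq\{p(\kappa)\}.$$
By Quillen's lemma, $I_{k,q}$ is contractible.

It remains to count $H_k\setminus I_{k,m}$. The poset $H_k$ is the face poset of a polytopal complex. The cell of $\kappa$ is the product of the simplices on the sets $\kappa^{-1}(i)$, and has dimension $|\kappa|-k$. Inclusion–exclusion over the image gives the Euler characteristic
$$\sum_{\kappa\in H_k}(-1)^{|\kappa|-k}=\sum_{i=0}^k(-1)^i\binom ki(1-i)^m=1+(-1)^{m-k}h(k,m).$$
The subcomplex $I_{k,m}$ has Euler characteristic $1$ and omits only cells of dimension $m-k$. It therefore omits exactly $h(k,m)$ cells. ∎

**Lemma 14.** *Let $S\in\mathcal S$, and let $\kappa:\Omega\to S$ be a surjection from a finite set. Then*
$$W_\kappa:=\{J\subsetneq\Omega:\kappa(J)\in\mathcal S\}\ \simeq\ \Sigma^{|\Omega|-|S|}P_{<S}.$$

*Proof.* If $\kappa$ is a bijection, $W_\kappa$ is isomorphic to the poset of supports of $P_{<S}$, and Lemma 12 applies.

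Otherwise choose $i\ne j$ with $\kappa(i)=\kappa(j)$. Let $U_i$ consist of those $J\in W_\kappa$ for which $i\in J$ implies $j\in J$, and define $U_j$ symmetrically. A set containing $i$ but not $j$ is incomparable with a set containing $j$ but not $i$. So every chain lies in $U_i$ or in $U_j$.

On $U_i$, deleting $i$ does not change $\kappa(J)$. Hence the maps
$$J\supseteq J\setminus\{i\}\subseteq\Omega\setminus\{i\}$$
stay in $U_i$ and contract it. Likewise $U_j$ is contractible.

The intersection $U_i\cap U_j$ consists of the members containing both or neither of $i,j$. It is isomorphic to $W_{\kappa'}$, where $\kappa'$ is the restriction of $\kappa$ to $\Omega\setminus\{i\}$. Gluing gives $W_\kappa\simeq\Sigma W_{\kappa'}$, and induction on $|\Omega|$ finishes the proof. ∎

*Proof of Theorem 3.*

**Step 1: a finite model.** The support of a matrix in $E_m$ is the graph of a partial map from $[m]$ to $[N]$ whose image lies in $\mathcal S$. Every such partial map occurs: take $c\in P$ with that image as its support, and split each $c_k$ equally among the columns mapped to $k$. Let $\mathcal Q$ be the poset of these maps.

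The matrices of $E_m$ supported inside a given graph form a compact convex set, and so does each $P_{\le S}$. Proposition 2 and Lemma 12 give
$$\Theta^*(m)\simeq\mathcal Q,\qquad P(m)\simeq\mathcal S_m.$$

**Step 2: deleting total maps.** For $S\in\mathcal S_m$, the maps with image exactly $S$ form a copy of $H_{|S|}$. Delete from each copy the total maps given by Lemma 13, and call the remaining poset $\mathcal Q'$. Let $\pi:\mathcal Q'\to\mathcal S_m$ send a map to its image. Each fiber $\pi^{-1}(S)$ is contractible by construction.

On $\{\kappa\in\mathcal Q':\pi(\kappa)\supseteq S\}$, restrict each $\kappa$ to $\kappa^{-1}(S)$. This either fixes $\kappa$ or produces a non-total map with image $S$, so the result lies in $\mathcal Q'$. The operation is order-preserving, idempotent and below the identity, and its image is $\pi^{-1}(S)$. By Quillen's lemma, $\pi$ is a homotopy equivalence.

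**Step 3: restoring them.** The deleted maps are maximal in $\mathcal Q$. So $\mathcal Q$ is obtained from $\mathcal Q'$ by attaching one cone over $\mathcal Q_{<\kappa}\subseteq\mathcal Q'$ for each deleted $\kappa$. By Step 2, we may instead attach these cones to $\mathcal S_m$ along $\pi$.

If $\kappa$ has image $S$, then $\pi\le S$ on $\mathcal Q_{<\kappa}$. The attaching map is therefore homotopic to the constant map $S$. Each cone thus contributes a wedge summand $\Sigma\mathcal Q_{<\kappa}$ at $S$. If $\mathcal Q_{<\kappa}$ is empty, this summand is $\mathbb S^0$, that is, one new isolated point.

Finally, $\mathcal Q_{<\kappa}\cong W_\kappa$ with $\Omega=[m]$. Lemma 14 identifies the summand with $\Sigma^{m-|S|+1}P_{<S}$, which proves (2). ∎

*Proof of Corollary 4.* Convexity of $P$ makes $\mathcal S$ closed under union. Every element of $\mathcal S_m$ lies above a minimal one, and two minimal elements have a common upper bound in $\mathcal S_m$ exactly when $|S\cup S'|\le m$. So $P(m)\simeq\mathcal S_m$ has as many components as $\Gamma_m$.

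A suspension in (2) is connected unless $|S|=m$ and $P_{<S}=\emptyset$, that is, unless $S$ is a minimal support of size $m$. In that case it adds one component. Since $H_m$ consists of $m!$ incomparable elements, Lemma 13 gives $h(m,m)=m!-1$. ∎

*Proof of Corollary 5.* Strict convexity gives $Z=\{z^*\}$, so $P=\{c\ge0:Ac=z^*\}$ is a polytope. Its nonempty faces are the sets $P_{\le S}$ with $S\in\mathcal S$. Such a face contains a point whose $S$-coordinates are all positive. It therefore has dimension $|S|-r(S)$ and relative boundary $P_{<S}$. Thus $P_{<S}$ is a sphere of dimension $|S|-r(S)-1$, and its summand in (2) is $\mathbb S^{m-r(S)}$.

For $m\ge N$, the set $P(m)=P$ is contractible, which gives the Betti numbers. Since $[N]\in\mathcal S$, their sum is $(N-1)^m+O(4^N(N-2)^m)$ when $N\ge3$. The bound $N\le2^{n+1}$ gives uniformity in $\lambda$.

For (2), put $r=\operatorname{rank}A$. A face of dimension at most $m-r$ has $|S|\le m$. So $P(m)$ is a subcomplex of $P$ containing its $(m-r)$-skeleton, and is therefore $(m-r-1)$-connected. All the attached spheres have dimension at least $m-r$. ∎

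For Theorem 6, we start from data whose optimal directions are the vertices of a cube. We then impose linear constraints by adding samples with zero residual.

**Lemma 15.** *Let $M$ be a $0/1$ matrix with $k\ge1$ columns, none of them zero, and suppose $Q=\{q\ge0:Mq=\mathbf 1\}$ is nonempty. There is a dataset such that, for squared loss and every $\lambda\in(0,1]$, there is an affine bijection $c:Q\to P$ with*
$$|\operatorname{supp}c(q)|=|\operatorname{supp}q|+k+2.$$

*Proof.* Let $d=k+2$, with basis $e_0,\dots,e_{k+1}$. For $\sigma\in\{0,1\}^{k+1}$, put
$$v_\sigma=(1,2\sigma_1-1,\dots,2\sigma_{k+1}-1)/\sqrt d.$$
Every affine function of $\sigma$ equals $xv_\sigma$ for a unique input $x$. Let $y_i=2$ for $i\le k$, let $y_{k+1}=k+1$, and put $\tau=\lambda/d\le\frac13$. Define the samples and a vector $\nu$ by the following table. The inputs and labels do not depend on $\lambda$.

| Input $x$ | $(xv_\sigma)_+$ | Label | Entry of $\nu$ |
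|---|---|---|---|
| $\sqrt{d/2}\,e_0$ | $1/\sqrt2$ | $(3k+2)/\sqrt2$ | $\sqrt2\,\tau$ |
| $\sqrt d\,e_i$, $1\le i\le k+1$ | $\sigma_i$ | $y_i$ | $\tau$ |
| $-\sqrt d\,e_i$, $1\le i\le k+1$ | $1-\sigma_i$ | $3k+2-y_i$ | $\tau$ |
| one input | $(\sum_{i\le k}\sigma_i-1)_+$ | $0$ | $0$ |
| one input per row $l$ of $M$ | $(\sum_{i\le k}M_{li}\sigma_i+\sigma_{k+1}-1)_+$ | $1$ | $0$ |

For $w\in\mathbb R^d$,
$$\langle\nu,(Xw)_+\rangle=\frac\lambda{\sqrt d}\Bigl((w_0)_++\sum_{i=1}^{k+1}|w_i|\Bigr).$$
By Cauchy–Schwarz, $\rho(\nu)=\lambda$, and the optimal directions for $\nu$ are exactly the pairs $(v_\sigma,+1)$. Also $Z=\{Y-\nu\}$.

We now solve $Ac=Y-\nu$ with $c\ge0$. The first two lines of the table give
$$\sum_\sigma c_\sigma=3k+2-2\tau,\qquad\sum_\sigma\sigma_ic_\sigma=y_i-\tau,$$
and these imply the equations from the third line. The fourth line says that $c_\sigma=0$ whenever two of $\sigma_1,\dots,\sigma_k$ equal $1$.

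Write the remaining coordinates as $c_{i,b}$. Here $i$ is the position of the $1$ among $\sigma_1,\dots,\sigma_k$, or $0$ if there is none, and $b=\sigma_{k+1}$. With $q_i=c_{i,1}$ for $1\le i\le k$, the last line reads $Mq=\mathbf 1$. The other equations determine
$$c_{i,0}=2-\tau-q_i\ \ (1\le i\le k),\qquad c_{0,1}=k+1-\tau-\sum_iq_i,\qquad c_{0,0}=1+(k-1)\tau+\sum_iq_i.$$
These $k+2$ numbers are positive, because $0\le q_i\le1$ on $Q$.

In particular a solution exists, so some network attains equality in (7). Hence $\nu$ maximizes $D$, and the solution set just found is $P$. ∎

*Proof of Theorem 6.* Given a nonempty finite set $V$ and a list $V_1,\dots,V_p$ of subsets of $V$, apply Lemma 15 to
$$Q=\Bigl\{(w,b)\ge0:\ \sum_{v\in V}w_v=1,\ \ b_l+\sum_{v\notin V_l}w_v=1\ \text{ for }1\le l\le p\Bigr\}.$$
Here $k=|V|+p$. Since $b_l=\sum_{v\in V_l}w_v$, the set $Q$ is a simplex with vertex set $V$. On the relative interior of its face $F\subseteq V$, the support has size
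$$s(F)=|F|+\#\{l:V_l\cap F\ne\emptyset\}.$$
So $P(m)$ is homeomorphic to the simplicial complex $\{F:s(F)\le m-k-2\}$.

(1) Let $K$ have vertex set $V$ and $t$ facets. List the complement of each facet $|V|$ times. If $F\in K$, then $F$ misses one of these complements, so $s(F)\le|V|+(t-1)|V|=t|V|$. If $F\notin K$, it meets all of them, so $s(F)>t|V|$. For $m=t|V|+k+2$ we get $P(m)\cong K$, and in particular $m\ge m^*$. Apply Theorem 3 and Corollary 5.

(2) Take $V=\mathcal D\cup\{0\}$ and $V_l=\{v\in V:v\ge l\}$ for $1\le l\le\max V$. Then $s(F)=|F|+\max F$ and $m^*=k+3$. The minimal supports correspond to the vertices $v\in V$ and have sizes $m^*+v$. For $v<v'$, the union of their supports has size $m^*+v'+1$.

Let $m=m^*+j$ with $j\ge1$. If $j\in\mathcal D$, then $\mu_m=1$. If $j\notin\mathcal D$, then $\mu_m=0$ and $\Gamma_m$ is a nonempty complete graph. Corollary 4 gives the claim in both cases. ∎

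### B.4 Proofs for Subsection 2.2.2

*Proof of Proposition 7.* Fix $\kappa\in\mathcal Q$ with image $S$. The matrices of $E_m$ with support exactly $\kappa$ form a convex set. The map $T\mapsto T\mathbf 1$ sends it onto $P_{\le S}\setminus P_{<S}$, which is dense in $P_{\le S}$. Its fibers are products of open simplices, of dimension $|\kappa|-|S|$. The convex set therefore has dimension $|\kappa|-|S|+\dim P_{\le S}$.

On the open orthant of matrices with support $\kappa$, the map (1) is a smooth embedding. Thus $\Theta^*(m)$ is a finite union of smoothly embedded convex sets, and it contains a submanifold of the largest of their dimensions. It contains none of higher dimension, since the corresponding Hausdorff measure is zero. Taking $\kappa$ total gives the formula.

For strictly convex $\ell$, we have $|S|-\dim P_{\le S}=r(S)$, which is monotone in $S$. For a minimal support, $P_{<S}$ is empty, so $P_{\le S}$ is a point and $r(S)=|S|$. The minimum is therefore $m^*$. ∎

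*Proof of Proposition 8.* Minimizers exist because $L$ is continuous and coercive.

Suppose a minimizer $\theta$ has a zero neuron, and put $\nu'=-\nabla\ell(f_\theta)$. Replace that neuron by $\sqrt{\alpha t}\,(v,s)$, with $\|v\|=1$ and $s=\pm1$. Differentiating at $t=0$ gives $\rho(\nu')\le\lambda$. Differentiating $L(\sqrt t\,\theta)$ at $t=1$ gives $\langle\nu',f_\theta\rangle=\frac\beta2\|\theta\|^2$. Hence $L(\theta)=D(\nu')\le L^*$. Then $m-1$ neurons attain $L^*$, contradicting $m\le m^*$. So no minimizer has a zero neuron.

Rescaling $(u_j,\omega_j)$ to $(tu_j,\omega_j/t)$ shows that minimizers satisfy $\|u_j\|=|\omega_j|$. Such a network is determined by the signs $s_j=\operatorname{sign}\omega_j$ and the vectors $w_j=|\omega_j|u_j/\alpha$, and its loss is
$$\ell\Bigl(\sum_js_j(Xw_j)_+\Bigr)+\lambda\sum_j\|w_j\|.$$
At a minimizer, the vectors $s_j(Xw_j)_+/\|w_j\|$ are linearly independent. Otherwise Lemma 11(2) would produce a minimizer with a zero neuron.

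Suppose two minimizers have the same signs, and $w_j,w_j'$ lie in a common cone $C_{I_j}$ for each $j$. Compare them with the network given by $(w_j+w_j')/2$. Strict convexity forces their outputs to agree. Equality in the triangle inequality forces each $w_j'$ to be a positive multiple of $w_j$. Linear independence then gives $w_j=w_j'$. There are finitely many choices of signs and cones, so $\Theta^*(m)$ is finite. ∎

### B.5 Proofs for Section 3

*Proof of Theorem 9.* Index the scalar coordinates of $\theta$ by $i$. The equilibrium equation is equivalent to
$$\beta|\theta_i|<1,\qquad\xi_i=-\frac{\epsilon\beta\theta_i}{1-\beta|\theta_i|}\qquad\text{for all }i.\tag{8}$$
If $\theta\ne0$, this gives $\langle\xi,\theta\rangle<-\epsilon\beta\|\theta\|^2$. By (5), $\epsilon\lambda<\lambda_m$.

Conversely, assume $\epsilon\lambda<\lambda_m$. Let $\psi(x)=-|x|-\log(1-|x|)$ on $(-1,1)$. Then $\psi'(x)=x/(1-|x|)$ and $\psi(x)=x^2/2+O(|x|^3)$. The function
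$$\Phi(\theta)=L_0(\theta)+\frac\epsilon\beta\sum_i\psi(\beta\theta_i)$$
tends to $+\infty$ at the boundary of the cube $\|\theta\|_\infty<1/\beta$, so it has an interior minimizer. By (6),
$$\Phi(\theta^{(t)})\le\Phi(0)+(\epsilon\lambda-\lambda_m)t+o(t),$$
so this minimizer is nonzero. Its stationarity condition is (8) for some $\xi\in\partial L_0(\theta)$. ∎

*Proof of Proposition 10.* The block of $g_t$ belonging to neuron $j$ is
$$\tfrac1\alpha\bigl(\omega_jX^\top\Pi_j\zeta_t,\ \langle\zeta_t,(Xu_j)_+\rangle\bigr),$$
where $\Pi_j$ is diagonal, has entries in $[0,1]$, and satisfies $\Pi_jXu_j=(Xu_j)_+$. Hence
$$\|g_t\|\le\frac\Lambda\alpha\|\theta_t\|,\qquad\langle g_t,\theta_t\rangle=2\langle\zeta_t,f_{\theta_t}\rangle.$$

(1) Monotonicity of $\partial\ell$ gives $\langle\zeta,z\rangle\ge\ell'(0;z)$ for every $\zeta\in\partial\ell(z)$. By (3), the update $\theta_{t+1}=\theta_t-\eta(g_t+\beta\theta_t)$ therefore satisfies
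$$\mathbb E\bigl[\|\theta_{t+1}\|^2\mid\text{past}\bigr]\le\Bigl(1-\frac{2\eta(\lambda-\lambda_m)}\alpha+\frac{\eta^2(\lambda+\Lambda)^2}{\alpha^2}\Bigr)\|\theta_t\|^2.$$
The factor is less than one. So $\sum_t\|\theta_t\|^2$ has finite expectation, and $\theta_t\to0$ almost surely.

(2) We have $\bar g_t=\sum_{s\le t}p_{t,s}g_s$, where the weights are nonnegative, sum to one, and tend to zero as $t\to\infty$ for each fixed $s$. With $q=\Lambda/(\epsilon\lambda)<1$,
$$\|\theta_{t+1}\|\le(1-\eta\beta)\|\theta_t\|+\eta\beta q\sum_{s\le t}p_{t,s}\|\theta_s\|.$$
By induction, $\|\theta_t\|\le\|\theta_0\|$. Then $R=\limsup_t\|\theta_t\|$ is finite and satisfies $R\le(1-\eta\beta(1-q))R$, so $R=0$. ∎
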